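# The Exact Minimax Regret of Bandits with an Unknown Sub-Gaussian Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-Gaussian noise is the default model for stochastic bandits. When the sub-Gaussian parameter $\sigma$ is given, the minimax regret with $K$ arms and $T$ rounds is of order $\sigma\sqrt{KT}$. In practice $\sigma$ is seldom available, and no finite sample can certify an upper bound on it. Adapting to an unknown scale is free for bounded rewards and has a polynomial cost for heavy-tailed ones. For the sub-Gaussian model itself, it has remained open whether there is any cost.

We settle this question, including the leading constant. Measured in units of $\sigma$ plus the largest gap, the minimax regret without knowledge of $\sigma$ is
$$(1+o(1))\sqrt{(K-1)T/e}\;\log^{1/4}(T/K).$$
We also determine the exact trade-off between worst-case and instance-wise regret, and the larger constant that is optimal when the horizon is unknown. One index policy gives all the upper bounds. The same analysis yields exact constants for sub-exponential and finite-moment noise. It also shows that, within a broad family of noise classes, only the bounded ones admit the rate $\sqrt{KT}$ at an unknown scale.

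## 1 Introduction

Stochastic bandits are used in clinical trials, recommendation and online experimentation, most often under the assumption of sub-Gaussian noise (Lattimore and Szepesvári, 2020). This means that a reward $X$ with mean $\mu$ satisfies $\mathbb E[e^{\lambda(X-\mu)}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. We call $\sigma$ the *noise level*. If it is known, the MOSS algorithm (Audibert and Bubeck, 2009) has regret
$$\mathcal O\big(\sigma\sqrt{KT}\big)+\sum_i\Delta_i, \tag{1}$$
where $K$ is the number of arms, $T$ is the horizon and the $\Delta_i$ are the suboptimality gaps.

The need to know $\sigma$ is hard to remove. A sample of size $n$ says almost nothing about events of probability far below $1/n$, and such events can determine $\sigma$. For rewards in an unknown bounded range, the rate $\sqrt{KT}$ survives (Hadiji and Stoltz, 2023; Chen and Zhang, 2024). Sub-Gaussian rewards, however, have a realized range of order $\sigma\sqrt{\log T}$, so these results give at best $\sqrt{KT\log T}$. The best available lower bound is the known-$\sigma$ rate $\sqrt{KT}$. We show that neither is the right answer.

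**Contributions.** We first consider all guarantees with the shape of (1), namely $R_T\le A\sigma+B\sum_i\Delta_i$. For a learner unaware of $\sigma$ and $2\le B\le T/(8K)$, the smallest attainable $A$ is (Corollary 8)
$$A^\star(B)=\Theta\Big(\sqrt{KT}+\frac{T\sqrt{\log B}}{B}\Big). \tag{2}$$
When $B\to\infty$ and the second term dominates, its constant is exactly $\sqrt2/e$.

The upper bound is attained by `Scheduled Tapered UCB` (`ST-UCB`), which combines forced exploration with an index built from the empirical mean and standard deviation (Theorem 7). Balancing the two terms of the guarantee gives the minimax regret per unit of $\sigma+\max_i\Delta_i$ (Theorem 9):
$$\Phi^\star(K,T)=(1+o(1))\sqrt{\frac{(K-1)T}{e}}\;\log^{1/4}\frac TK . \tag{3}$$
This holds as $T/K\to\infty$, uniformly in $K$.

The cost is also visible on every single instance, Gaussian ones included. A strategy with worst-case rate $\Phi=o(T)$ has regret at least
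$$(1-o(1))\,\frac{T\sqrt{2\log(T/\Phi)}}{e\,\Phi}\sum_i\Delta_i \tag{4}$$
on each of them, and the constant cannot be improved (Theorem 11). If the horizon is unknown, the constant $e^{-1/2}\approx0.607$ in (3) is replaced by an explicit optimal constant of about $0.773$ (Theorem 12).

Finally, the index uses no information about the tails, and our bounds depend on the noise class through a single function. This gives exact minimax constants for sub-exponential noise and for every finite moment of order $r>1$. For $r\le2$, the rate was previously known up to logarithmic factors (Genalti and Metelli, 2026).

## 2 Bandits with an Unknown Noise Level

**Interaction Protocol.** There are $K\ge2$ arms and $T\ge K$ rounds. An instance $\underline\nu=(\nu_1,\dots,\nu_K)$ consists of laws on $\mathbb R$ with means $\mu_i$. The $s$-th pull of arm $i$ returns $X_{i,s}\sim\nu_i$, and all these variables are independent. In round $t$, a possibly randomized strategy $\pi$ uses past observations to choose an arm $I_t$. It may know $T$ unless we say otherwise.

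Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. We write $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$. The regret is
$$R_T(\underline\nu)=\sum_i\Delta_i\,\mathbb E[N_i(T)].$$

**Noise Classes.** The sub-Gaussian parameter of a centered variable $\xi$ is
$$\|\xi\|_{\rm sg}=\inf\big\{s\ge0:\ \mathbb E e^{\lambda\xi}\le e^{\lambda^2s^2/2}\ \text{for all }\lambda\big\}.$$
Our proofs use only a few of its properties, which we now isolate. Throughout, $\zeta_\beta$ is a Bernoulli variable with mean $\beta\in(0,1)$.

**Definition 1 (Noise norm).** A *noise norm* assigns to each centered integrable variable a value $\|\xi\|\in[0,\infty]$ that depends only on its law. Its *spike height* is
$$M(\beta)=1/\|\zeta_\beta-\beta\|.$$
We require the following.

1. $\|\cdot\|$ is absolutely homogeneous and subadditive, vanishes only at $0$, and is finite on a Rademacher variable.
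2. $\|\mathbb E[\xi\mid\mathcal G]\|\le\|\xi\|$ for every $\sigma$-field $\mathcal G$.
3. There are an *exponent* $p\in(1,2]$ and a constant $C_0$ such that $\|\xi\|_{L^p}\le C_0\|\xi\|$, and $M(\lambda\beta)\le C_0\lambda^{-1/p}M(\beta)$ for all $\lambda\in(0,1]$ and $\beta\le1/2$.

The noise level of an instance is $\sigma=\max_i\|X_{i,1}-\mu_i\|$. We only consider instances with $\sigma<\infty$.

Thus $M(\beta)$ is the tallest reward of probability $\beta$ that an otherwise constant arm can have at unit noise level. The quantity that governs adaptation is the *hidden mean*
$$G(x)=\sup_{\beta\in(0,1)}\ \beta M(\beta)\,(1-\beta)^x,\qquad x\ge1. \tag{5}$$
It multiplies the mean contributed by a spike by the probability that $x$ pulls miss the spike.

Table 1 lists the standard examples, which are verified in Appendix A.

**Table 1.** Noise norms, with asymptotics as $\beta\to0$ and $x\to\infty$. In the last row, $\rho=1-1/r$.

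| Noise | Norm | $p$ | $M(\beta)\sim$ | $G(x)\sim$ |
|---|---|---|---|---|
| Bounded | $\operatorname{ess\,sup}\xi-\operatorname{ess\,inf}\xi$ | $2$ | $1$ | $1/(ex)$ |
| Sub-Gaussian | $\lVert\xi\rVert_{\rm sg}$ | $2$ | $\sqrt{2\log(1/\beta)}$ | $\sqrt{2\log x}/(ex)$ |
| Sub-exponential | $\inf\{s>0:\mathbb Ee^{\lvert\xi\rvert/s}\le2\}$ | $2$ | $\log(1/\beta)$ | $\log x/(ex)$ |
| Moment $r>1$ | $\lVert\xi\rVert_{L^r}$ | $\min\{r,2\}$ | $\beta^{-1/r}$ | $(\rho/(ex))^\rho$ |

**$\sigma$-adaptivity.** Logarithmic regret at an unknown scale is possible for Gaussian rewards (Cowan et al., 2018) and under a known bound on the kurtosis (Lattimore, 2017). Both assumptions exclude very rare spikes. For the full sub-Gaussian class, logarithmic regret is impossible (Ashutosh et al., 2021). Ashutosh et al. (2021), Baudry et al. (2021) and Gupta et al. (2026) give instance-dependent guarantees for light tails of unknown scale. These results do not determine the worst-case rate.

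The closest works are Hadiji and Stoltz (2023), on an unknown range, and Genalti et al. (2024) and Genalti and Metelli (2026), on an unknown moment bound. The sub-Gaussian model lies between these two settings.

> To our knowledge, three questions have remained open for sub-Gaussian bandits with unknown $\sigma$.
>
> 1. *Is the rate $\sqrt{KT}$ attainable? If not, what is the minimax rate?*
> 2. *How much regret does a worst-case guarantee force on a fixed instance?*
> 3. *Does knowing the horizon matter?*
>
> **We answer all three, with exact leading constants.**

## 3 Regret Rates under an Unknown Noise Level

We first recall the benchmark for known $\sigma$. It is not used in our proofs.

**Theorem 2 (Known noise level; Lattimore and Szepesvári, 2020, Theorems 9.1 and 15.2).** *There are universal constants $c,C>0$ such that MOSS, given $\sigma$, has regret at most $C\sigma\sqrt{KT}+\sum_i\Delta_i$ on every $\sigma$-sub-Gaussian instance. Every strategy has regret at least $c\sigma\sqrt{KT}$ on some such instance.*

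An additive term in the gaps is unavoidable, because even without noise the arms must be tried. We therefore measure adaptive strategies in the same form.

**Definition 3 (Adaptive guarantee).** Let $A,B\ge0$. A strategy has the *guarantee $(A,B)$* at horizon $T$ if, on all instances simultaneously,
$$R_T(\underline\nu)\le A\sigma+B\sum_i\Delta_i .$$
It has the *weak guarantee $(A,B)$* if this holds with $(K-1)\Delta_{\max}$ in place of $\sum_i\Delta_i$. We let $A^\star(B)$ be the infimum of all $A$ for which some strategy has the guarantee $(A,B)$.

**Definition 4 (Scale-free rate).** The *rate* $\Phi^\pi(K,T)$ of a strategy $\pi$ is the smallest $\Phi$ such that $R_T(\underline\nu)\le\Phi\cdot(\sigma+\Delta_{\max})$ on all instances. The minimax rate is $\Phi^\star(K,T)=\inf_\pi\Phi^\pi(K,T)$.

The guarantee $(A,B)$ implies the weak one, and it implies a rate of at most $\max\{A,(K-1)B\}$. A rate of at most $\Phi$ is the same as the weak guarantee $(\Phi,\Phi/(K-1))$. Our lower bounds assume only the weak guarantee.

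## 4 $\sigma$-adaptivity: *Light tails still hide spikes*

Our first result says that a worst-case guarantee forces a strategy to explore every arm of every instance.

**Theorem 5 (Exploration is necessary everywhere).** *Fix a noise norm, and let a strategy have the weak guarantee $(A,B)$ at horizon $T$. For every instance $\underline\nu$, arm $j$ and $\beta\in(0,1)$,*
$$A\ \ge\ \beta M(\beta)\Big[\sum_{t=1}^T(1-\beta)^{\mathbb E_{\underline\nu}N_j(t)}-\mathbb E_{\underline\nu}N_j(T)-(K-1)B\Big]. \tag{6}$$

On a noiseless instance, the same guarantee allows at most $B$ expected pulls of some arm. This gives a constraint involving only $A$ and $B$.

**Theorem 6 (Trade-off).** *Fix a noise norm. Every weak guarantee $(A,B)$ with $B\ge2$ satisfies*
$$A\ge(T-4KB)\,G(B). \tag{7}$$
*If $B\le T/(8K)$, then also $A\ge M(1/2)\sqrt{KT}/128$.*

Adding a rare large reward to one arm is the construction of Hadiji and Stoltz (2023), also used by Genalti et al. (2024). Applying the worst-case guarantee to a noiseless instance as well follows Genalti and Metelli (2026). In place of the usual divergence inequalities, we compare the two instances by a coupling and Jensen's inequality, which loses no constant. The $\sqrt{KT}$ bound is the classical argument of Auer et al. (2002).

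**Where the fourth root comes from.** Suppose that each apparently bad arm is pulled $n$ times. On a noiseless instance this costs $(K-1)n$ per unit of gap. A sub-Gaussian arm can carry a spike of probability $1/n$ and height about $\sigma\sqrt{2\log n}$. The learner misses it with probability about $1/e$, and then loses $\sigma\sqrt{2\log n}/n$ per round. The two costs balance when
$$(K-1)n\approx \frac{T\sqrt{2\log n}}{en}.$$
Since $2\log n\approx\log(T/K)$ at this point, the common value is (3).

## 5 One index policy attains the frontier

We now give an algorithm that matches (7). Its only input besides $K$ is a schedule $n_t$, the number of samples that every arm must have before the index is used in round $t$.

---

**Algorithm 1:** `Scheduled Tapered UCB` (`ST-UCB`)

**Require:** number of arms $K$, integers $1\le n_1\le n_2\le\cdots$.

For $t=1,2,\dots$:

1. If $\min_iN_i(t-1)<n_t$, pull an arm with the fewest pulls.
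2. Otherwise, let $m_i=N_i(t-1)$. Let $\widehat\mu_i$ and $\widehat s_i^{\,2}$ be the empirical mean and variance of arm $i$, both normalized by $m_i$. Pull an arm maximizing
$$\widehat\mu_i+\frac{\widehat s_i}{\sqrt{m_i}}\ \min\Big\{m_i,\ \frac{t}{Km_i}\Big\}^{1/4}.$$

Ties go to the smallest index.

---

**The Index.** The bonus is the empirical standard error times a multiplier. Empirical variances are used as in UCB-V (Audibert et al., 2009). The multiplier falls to one as $m_i$ approaches $t/K$, as the width does in MOSS and its anytime version (Degenne and Perchet, 2016). This taper avoids logarithmic losses.

**The Expected Underestimate.** The index is not a valid upper confidence bound, and no finite index can be one over all noise levels (Bahadur and Savage, 1956). We instead bound the expected amount by which it ever falls below the mean.

For $1\ll m_i\ll t/K$ the multiplier is large. One observed spike then protects against unseen spikes of comparable or moderately larger height. What remains is the mean carried by values far above the sample maximum. We show that, up to a small error, this quantity is largest for a two-point law. That is the law used in the lower bound, which explains why the constants agree.

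**Regret Guarantees.** For a schedule $(n_t)$, define
$$H_T=\sup_{\beta\in(0,1)}\ \beta M(\beta)\sum_{t=1}^T(1-\beta)^{n_t}.$$

**Theorem 7 (Regret of `ST-UCB`).** *Fix a noise norm with exponent $p$, and $\varepsilon>0$. There is a constant $C$, depending only on the norm and on $\varepsilon$, such that for every schedule and all $T\ge K\ge2$, `ST-UCB` has the guarantee $(A,n_T)$ with*
$$A=(1+\varepsilon)H_T+\sum_{t=1}^T\Big(\varepsilon\,\frac{n_TG(n_T)}{n_t}+\frac{C}{n_t^2}\Big)+CK^{1-1/p}T^{1/p}. \tag{8}$$
*For the constant schedule $n_t=n$, one may take*
$$A=\Big(1+\varepsilon+\frac Cn\Big)\,T\,G(n)+CK^{1-1/p}T^{1/p}. \tag{9}$$

The algorithm does not depend on the norm or on $\varepsilon$. For a given $n$, it therefore satisfies (9) for all noise classes at once.

**Corollary 8 (The sub-Gaussian frontier).** *For sub-Gaussian noise and integers $2\le B\le T/(8K)$, Equation (2) holds with universal constants. If $B\to\infty$ and $B/\sqrt{\log B}=o(\sqrt{T/K})$, then*
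$$A^\star(B)=(1+o(1))\frac{T\sqrt{2\log B}}{eB}.$$

## 6 Characterizing the price of $\sigma$-adaptivity

We now balance the two terms of the guarantee. For the unbounded classes in Table 1, the last term of (9) is of lower order at the balance point, so the leading constant can be identified.

**Theorem 9 (Exact minimax rates).** *As $T/K\to\infty$, uniformly in $K\ge2$,*
$$\Phi^\star(K,T)\sim\begin{cases}\sqrt{(K-1)T/e}\ \log^{1/4}(T/K)&\text{for sub-Gaussian noise},\\[2pt] \sqrt{(K-1)T/(2e)}\ \log^{1/2}(T/K)&\text{for sub-exponential noise},\\[2pt] \Big(\dfrac{(r-1)(K-1)}{er}\Big)^{\frac{r-1}{2r-1}}\,T^{\frac r{2r-1}}&\text{for a moment of order } r>1.\end{cases}$$
*In each case, `ST-UCB` with a constant schedule attains the rate.*

The constants refer to the normalization $\sigma+\Delta_{\max}$, but the factor $\log^{1/4}$ is not an artifact of it. Suppose that the means are known to lie in $[0,1]$ and that we ask only for $R_T\le\Phi\cdot(1+\sigma)$. For sub-Gaussian noise, one still needs $\Phi\ge(1/2-o(1))\Phi^\star(K,T)$ (Appendix D).

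If $\mathbb E|X|^r\le u$ for all arms, then $\sigma+\Delta_{\max}\le4u^{1/r}$. The third line of Theorem 9 therefore removes the logarithmic factor from the balanced upper bound of Genalti and Metelli (2026).

**When is $\sqrt{KT}$ attainable?** The positive result for an unknown range extends to no unbounded class.

**Corollary 10 (Only bounded noise).** *A noise norm has $\Phi^\star(K,T)=\mathcal O(\sqrt{KT})$ if and only if there is a constant $C$ such that $|\xi|\le C\|\xi\|$ almost surely for every centered $\xi$.*

**The price on a fixed instance.** Hadiji and Stoltz (2023) showed that, for an unknown range, a worst-case rate $\Phi$ forces regret of order $T/\Phi$ on each instance. Here is the exact sub-Gaussian counterpart.

**Theorem 11 (Exact instance-wise trade-off).** *Consider sub-Gaussian noise and fix $K$. Let $\Phi_T=o(T)$ and*
$$n_T^\star=\frac{T\sqrt{2\log(T/\Phi_T)}}{e\,\Phi_T}.$$

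1. *If the strategy used at each horizon $T$ has rate at most $\Phi_T$, then on every instance $\liminf_{T}R_T/n_T^\star\ge\sum_i\Delta_i$.*
2. *Suppose that $\Phi^\star(K,T)\le\Phi_T\le T^{1-a}$ for some $a>0$ and all large $T$. Then `ST-UCB` with the constant schedule $\lceil n_T^\star\rceil$ has rate at most $(1+o(1))\Phi_T$, and on every instance $\limsup_TR_T/n^\star_T\le\sum_i\Delta_i$.*

**The price of an unknown horizon.** A learner who knows $T$ does all forced exploration at the start. A learner who does not must spread it out, and so discovers spikes later. Define
$$\kappa=\max_{y>0}\ y\int_0^1e^{-y\sqrt s}\,ds=\max_{y>0}\frac{2\big(1-(1+y)e^{-y}\big)}{y}\approx0.597 .$$

**Theorem 12 (Exact anytime constant).** *Consider sub-Gaussian noise and fix $K$. Over strategies $\pi$ that do not know the horizon,*
$$\min_\pi\ \limsup_{T\to\infty}\ \frac{\Phi^\pi(K,T)}{\sqrt{(K-1)T}\,\log^{1/4}T}=\sqrt\kappa\approx0.773 .$$
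*The minimum is attained by `ST-UCB` with $n_t=\big\lceil\sqrt{\kappa t/(K-1)}\,\log^{1/4}(et)\big\rceil$.*

Not knowing the horizon thus costs the factor $\sqrt{e\kappa}\approx1.274$, for every number of arms. A separation of this kind is known for prediction with two experts (Harvey et al., 2020).

## 7 Conclusions and Future Directions

We determined the minimax regret of sub-Gaussian bandits with an unknown noise level. It exceeds the known-$\sigma$ rate by a factor of order $\log^{1/4}(T/K)$. One index policy attains the exact worst-case, instance-wise and anytime constants.

Two questions remain. First, we do not identify the leading constant when the two terms of (9) are comparable, as happens at the minimax point for bounded noise. A second-order analysis would also help at moderate horizons, since $\log^{1/4}(T/K)$ grows very slowly. Second, it would be interesting to find the analogue of (3) for linear bandits.

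## References

- K. Ashutosh, J. Nair, A. Kagrecha, K. Jagannathan. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- R. Bahadur, L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 1956.
- D. Baudry, P. Saux, O.-A. Maillard. From optimality to robustness: Dirichlet sampling strategies in stochastic bandits. *NeurIPS*, 2021.
- V. Buldygin, K. Moskvichova. The sub-Gaussian norm of a binary random variable. *Theory of Probability and Mathematical Statistics*, 2013.
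- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- M. Chen, X. Zhang. Scale-free adversarial reinforcement learning. *COLT*, 2024.
- W. Cowan, J. Honda, M. Katehakis. Normal bandits of unknown means and variances. *JMLR*, 2018.
- B. Davis. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 1970.
- R. Degenne, V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.
- G. Genalti, L. Marsigli, N. Gatti, A. M. Metelli. $(\varepsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*, 2024.
- G. Genalti, A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- P. Gupta, A. Sethi, S. Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055, 2026.
- H. Hadiji, G. Stoltz. Adaptation to the range in $K$-armed bandits. *JMLR*, 2023.
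- N. Harvey, C. Liaw, E. Perkins, S. Randhawa. Optimal anytime regret for two experts. *FOCS*, 2020.
- S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.
- M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
- T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. *NeurIPS*, 2017.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Properties of Noise Norms

On an enlarged probability space, every centered $\xi$ with values in $[-1,1]$ is the conditional expectation of a Rademacher variable. Hence
$$\|\xi\|\le2/M(1/2)\qquad\text{whenever }|\xi|\le1. \tag{10}$$
In particular, $0<M(\beta)<\infty$. Set $h(\beta)=(1-\beta)M(\beta)$.

**Lemma 13 (Spikes are extremal).**

(a) *If $\|\xi\|\le1$ and $\mathbb P(\mathcal E)=\beta\in(0,1)$, then $\mathbb E[\xi\mid\mathcal E]\le h(\beta)$.*

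(b) *The function $h$ is nonincreasing.*

(c) *For $x\ge2$, the supremum in (5) may be restricted to $\beta\le1/x$. For $x\ge1$, $G(x)$ is finite and*
$$G(x)\ge\frac{M(1/(x+1))}{e(x+1)}\ge\frac{h(1/2)}{e(x+1)}.$$

(d) *Suppose that $M(\beta)\sim c_M\beta^{\rho-1}\log^\theta(1/\beta)$ as $\beta\to0$, with $\rho\in(0,1]$ and $\theta\ge0$. Then $G(x)\sim c_M(\rho/e)^\rho x^{-\rho}\log^\theta x$.*

*Proof.* (a) Since $\xi$ is centered,
$$\mathbb E[\xi\mid\mathbf 1_{\mathcal E}]=\frac{\mathbb E[\xi\mid\mathcal E]}{1-\beta}\,(\mathbf 1_{\mathcal E}-\beta).$$
This variable has norm $|\mathbb E[\xi\mid\mathcal E]|/h(\beta)$, which is at most $1$ by Property 2.

(b) Let $\beta'<\beta$. Apply (a) to $\xi=M(\beta)(\zeta_\beta-\beta)$ and to a sub-event of $\{\zeta_\beta=1\}$ of probability $\beta'$. This gives $h(\beta)\le h(\beta')$.

(c) The expression in (5) equals $h(\beta)\cdot\beta(1-\beta)^{x-1}$, and both factors are nonincreasing for $\beta\ge1/x$. It is bounded on $(0,1/2]$ by Property 3 and on $[1/2,1)$ by (b). For the lower bound, take $\beta=1/(x+1)$, so that $(1-\beta)^x\ge1/e$, and use $M\ge h$ and (b).

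(d) Put $\beta=y/x$ with $y\in(0,1]$, and divide the expression in (5) by $M(1/x)/x$. For each $\eta>0$, the ratio tends to $y^\rho e^{-y}$ uniformly on $[\eta,1]$. On $(0,\eta]$ it is at most $C_0\eta^{1-1/p}$. The maximum of $y^\rho e^{-y}$ is $(\rho/e)^\rho$, attained at $y=\rho$. ∎

**Verification of Table 1.** Property 1 is standard for all four norms; for $\|\cdot\|_{\rm sg}$, subadditivity follows from Hölder's inequality. Property 2 follows from Jensen's inequality. Each norm dominates a multiple of the stated $L^p$ norm. The spike heights are as follows.

- For the range, $M=1$.
- For the sub-Gaussian norm, $M(\beta)^2=2\log\big((1-\beta)/\beta\big)/(1-2\beta)$, with $M(1/2)=2$ (Kearns and Saul, 1998; Buldygin and Moskvichova, 2013).
- For the sub-exponential norm, $M$ solves $\beta e^{(1-\beta)M}+(1-\beta)e^{\beta M}=2$. Then $M\le\log(2/\beta)/(1-\beta)$, so $\beta M\to0$ and $\beta e^{(1-\beta)M}\to1$.
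- For $L^r$, $M^{-r}=\beta(1-\beta)^r+(1-\beta)\beta^r$.

Lemma 13(b) uses only Properties 1 and 2. It shows that on $(0,1/2]$ each $M$ is within constant factors of its asymptotic form. Property 3 then follows from
$$\log\frac1{\lambda\beta}\le\Big(1+\log_2\frac1\lambda\Big)\log\frac1\beta .$$
The last column of the table is Lemma 13(d).

## B Proofs of the Lower Bounds

**Proof of Theorem 5.** Let $\sigma$ and $\Delta_{\max}$ refer to $\underline\nu$. Set $g=\beta M(\beta)$ and take $\Gamma>\Delta_{\max}/g$. Define $\underline\nu'$ by replacing the rewards of arm $j$ with
$$X'_{j,s}=X_{j,s}+\Gamma M(\beta)\,\zeta^{(s)},$$
where the $\zeta^{(s)}$ are Bernoulli$(\beta)$ variables, independent of each other and of everything else.

By subadditivity, $\underline\nu'$ has noise level at most $\sigma+\Gamma$. Arm $j$ is optimal in $\underline\nu'$, and every other gap lies in $[\Gamma g-\Delta_{\max},\,\Gamma g+\Delta_{\max}]$.

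Run the strategy on both instances with the same $X_{i,s}$ and the same internal randomness. Let $I_t$ and $N_j(t)$ refer to the run on $\underline\nu$, which is independent of the $\zeta^{(s)}$. Let $I_t'$ refer to the other run.

If $\zeta^{(s)}=0$ for all $s\le N_j(t)$, the two runs agree through round $t$. By Jensen's inequality,
$$\mathbb P(I_t'\ne j)\ge\mathbb E\big[\mathbf 1\{I_t\ne j\}(1-\beta)^{N_j(t)}\big]\ge(1-\beta)^{\mathbb EN_j(t)}-\mathbb P(I_t=j).$$
Summing over $t$ gives
$$R_T(\underline\nu')\ge(\Gamma g-\Delta_{\max})\Big[\sum_{t=1}^T(1-\beta)^{\mathbb EN_j(t)}-\mathbb EN_j(T)\Big]. \tag{11}$$
The weak guarantee bounds the left side by $A(\sigma+\Gamma)+B(K-1)(\Gamma g+\Delta_{\max})$. Divide by $\Gamma$ and let $\Gamma\to\infty$. ∎

**Proof of Theorem 6.** Let $\underline\nu^0$ be the noiseless instance in which arm $1$ pays $1$ and all other arms pay $0$. The weak guarantee gives $\sum_{j\ge2}\mathbb EN_j(T)\le(K-1)B$. So some arm $j$ has $\mathbb EN_j(t)\le B$ for all $t\le T$.

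For $\beta\le1/B$ we have $(1-\beta)^B\ge1/4$. Theorem 5 then yields
$$A\ge\beta M(\beta)\big[T(1-\beta)^B-KB\big]\ge\beta M(\beta)(1-\beta)^B\,(T-4KB).$$
If $T\ge4KB$, take the supremum over $\beta$ and use Lemma 13(c). Otherwise (7) is trivial.

For the second claim, let $\eta=\frac18\sqrt{K/T}$. When all arms are Bernoulli$(1/2)$, some arm $j$ has at most $T/K$ expected pulls. Change that arm to Bernoulli$(1/2+\eta)$. The divergence from the first history to the second is at most
$$\frac TK\cdot\frac12\log\frac1{1-4\eta^2}\le\frac{4\eta^2T}K=\frac1{16}.$$
By Pinsker's inequality, in the new instance $\mathbb EN_j(T)\le T/K+T/\sqrt{32}\le3T/4$. Its regret is therefore at least $\eta T/4$.

Since $B(K-1)\eta\le\eta T/8$, we get $A\sigma\ge\eta T/8=\sqrt{KT}/64$. Finally, $\sigma\le2/M(1/2)$ by (10). ∎

## C Proof of the Regret Upper Bound of `ST-UCB`

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. and centered, with $v=\|\xi\|_{L^p}<\infty$ for some $p\in(1,2]$. Write
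$$S_m=\sum_{s\le m}\xi_s,\qquad V_m=\sum_{s\le m}\xi_s^2,\qquad\widehat s_m^{\,2}=\frac{V_m}m-\Big(\frac{S_m}m\Big)^2 .$$
For $L>0$, define the bonus and the largest underestimate by
$$b_m(L)=\frac{\widehat s_m}{\sqrt m}\min\Big\{m,\frac Lm\Big\}^{1/4},\qquad D(n,L)=\sup_{m\ge n}\Big(-\frac{S_m}m-b_m(L)\Big)_+ .$$
Note that $D(n,L)$ is nonincreasing in both arguments.

**Lemma 14 (Moment bounds).** *Let $(\mathcal F_m)$ be a filtration to which $(\xi_m)$ is adapted, with $\xi_{m+1}$ independent of $\mathcal F_m$. For every bounded stopping time $\tau$,*
$$\mathbb E V_\tau^{p/2}\le v^p\,\mathbb E\tau,\qquad\mathbb E\sqrt{V_\tau}+\mathbb E\max_{m\le\tau}|S_m|\le Cv\,(\mathbb E\tau)^{1/p},$$
*where $C$ is universal.*

*Proof.* Since $p\le2$, we have $V_\tau^{p/2}\le\sum_{s\le\tau}|\xi_s|^p$. Wald's identity gives the first bound. The inequality of Davis (1970) states that $\mathbb E\max_{m\le\tau}|S_m|\le C\,\mathbb E\sqrt{V_\tau}$ for a universal $C$. Jensen's inequality finishes the proof. ∎

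Fix $\delta\in(0,1/3]$ and define
$$q(u)=\mathbb E(\xi-u)_+,\qquad Y_n=\max\{0,\xi_1,\dots,\xi_n\},\qquad J_n=\mathbb E\,q(Y_n/\delta).$$
Thus $J_n$ is the expected excess of a fresh sample over $1/\delta$ times the sample maximum.

The next lemma shows that $J_n$ accounts for almost all of the underestimate. Its proof combines exponential supermartingales over a geometric grid, a standard device (see Howard et al., 2021). It keeps the truncation bias with coefficient close to one, and it needs no bound on the range.

**Lemma 15 (Underestimate of the index).** *For all $n\ge1$ and $L>0$,*
$$\mathbb ED(n,L)\le\frac{J_n}{1-\delta}+Cv\big(n^{-2}+L^{1/p-1}\big),$$
*where $C$ depends only on $p$ and $\delta$.*

*Proof.* We may assume $v>0$.

*Step 1: a family of supermartingales.* For every real $x$,
$$e^{x-x^2}\le1+\max\{x,-1/2\}.$$
For $x\ge-1/2$ this is $\log(1+x)\ge x-x^2$ (Cesa-Bianchi et al., 2007). For $x<-1/2$ the left side is below $e^{-3/4}<1/2$.

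Take $x=-\xi/(2u)$ with $u>0$. Since $\mathbb E\min\{\xi,u\}=-q(u)$, we get $\mathbb Ee^{x-x^2}\le e^{q(u)/(2u)}$. Define
$$Z_u=\sup_{m\ge0}\ \frac1{2u}\Big(-S_m-\frac{V_m}{2u}-m\,q(u)\Big).$$
The exponential of the process under the supremum is a nonnegative supermartingale starting at $1$. Ville's inequality gives $\mathbb P(Z_u>z)\le e^{-z}$ for $z\ge0$. By definition, for all $m$,
$$-S_m\le\frac{V_m}{2u}+m\,q(u)+2uZ_u. \tag{12}$$

*Step 2: large sample sizes.* Split $\{m\ge n\}$ into blocks $[m_j,2m_j)$, where $m_j=2^jn$ and $j\ge0$. On a block with $m_j>L$, the underestimate is at most
$$W_j=\frac1{m_j}\max_{m\le2m_j}|S_m|.$$
Lemma 14 gives $\mathbb EW_j\le Cv\,m_j^{1/p-1}$. Hence $\sum_{m_j>L}\mathbb EW_j\le CvL^{1/p-1}$.

*Step 3: the remaining blocks.* Suppose $m_j\le L$, and set
$$x_j=\min\{m_j,L/m_j\}\ge1,\qquad z_j=\delta^2x_j^{1/4}/8.$$
Take $m\in[m_j,2m_j)$ such that $d=-S_m/m>0$. Then $V_m>0$, and there is $u\in2^{\mathbb Z}$ with
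$$\sqrt{V_m}/\delta\le u<2\sqrt{V_m}/\delta.$$
This $u$ satisfies $u\ge Y_n/\delta$ and
$$\frac{V_m}{2u}+2uz_j\le\frac\delta2\sqrt{V_m}+\frac\delta2x_j^{1/4}\sqrt{V_m}\le\delta x_j^{1/4}\sqrt m\,(\widehat s_m+d),$$
where we used $V_m=m(\widehat s_m^{\,2}+d^2)$.

Let $U_j=2\sqrt{V_{2m_j}}/\delta$ and
$$Q_j=\frac2{m_j}\sum_{u'\in2^{\mathbb Z}}u'\,\mathbf 1\{u'\le U_j\}\,(Z_{u'}-z_j)_+ .$$
We have $x_j^{1/4}\le\sqrt m$ and $x_j^{1/4}\le2\min\{m,L/m\}^{1/4}$. Dividing (12) by $m$ therefore gives
$$d\le\delta d+2\delta\,b_m(L)+q(Y_n/\delta)+Q_j.$$
Since $2\delta\le1-\delta$, it follows that $(1-\delta)(d-b_m(L))\le q(Y_n/\delta)+Q_j$. Combining all blocks,
$$D(n,L)\le\frac1{1-\delta}\Big(q(Y_n/\delta)+\sum_{m_j\le L}Q_j\Big)+\sum_{m_j>L}W_j. \tag{13}$$

*Step 4: the overshoots $Q_j$.* Let $w_j=2v(2m_j)^{1/p}/\delta$. By Lemma 14 and Markov's inequality, $\mathbb P(U_j\ge u)\le\min\{1,w_j/u\}^p$.

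Put $\gamma=(p-1)/(2p)$. Using $\min\{a,b\}\le a^{1-\gamma}b^\gamma$,
$$\mathbb E\big[\mathbf 1\{u\le U_j\}(Z_u-z_j)_+\big]=\int_{z_j}^\infty\mathbb P(U_j\ge u,\,Z_u>z)\,dz\le\min\Big\{1,\frac{w_j}u\Big\}^{\frac{p+1}2}\frac{e^{-\gamma z_j}}\gamma .$$
Because $(p+1)/2>1$, the sum of $u\min\{1,w_j/u\}^{(p+1)/2}$ over $u\in2^{\mathbb Z}$ is at most $Cw_j$. Also $e^{-\gamma z_j}\le Cx_j^{-2}$. Therefore
$$\mathbb EQ_j\le Cv\,m_j^{1/p-1}\big(m_j^{-2}+m_j^2/L^2\big).$$
The sum of these bounds over $n\le m_j\le L$ is at most $Cv(n^{-2}+L^{1/p-1})$. Taking expectations in (13) completes the proof. ∎

**Lemma 16 (Reduction to one spike).** *Let $\|\xi\|\le1$ and $n\ge1$. There is $\beta\in(0,1)$ such that, for all $1\le k\le n$,*
$$J_k\le\beta M(\beta)(1-\beta)^k+\eta(\delta)\,\frac{nG(n)}k,\qquad\text{where }\eta(\delta)=2e\big(\sqrt\delta+C_0^p\delta^{(p-1)/2}\big).$$

*Proof.* Let $F$ be the distribution function of $\xi$. By independence,
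$$J_k=\int_0^\infty(1-F(y))\,F(\delta y)^k\,dy.$$
Set $\beta_0=1/(n+1)$ and $M_0=M(\beta_0)$. We split the integral at $a=\sqrt\delta\,M_0$ and $a'=M_0/\sqrt\delta$.

*On $[0,a]$*, the integrand is at most $(1-F(y))F(y)^k\le1/k$. This part contributes at most $\sqrt\delta\,M_0/k$.

*On $[a,a']$*, we have $F(\delta y)\le F(a)$, so this part contributes at most $q(a)F(a)^k$. If $F(a)=1$, this is zero and any $\beta$ will do. Otherwise let $\beta=1-F(a)$, which is below $1$ because $\xi$ is centered. Lemma 13(a) gives $q(a)\le\beta\,\mathbb E[\xi\mid\xi>a]\le\beta M(\beta)$. The contribution is thus at most $\beta M(\beta)(1-\beta)^k$, and $\beta$ does not depend on $k$.

*On $[a',\infty)$*, the contribution is at most $q(a')$. Let $\beta'=1-F(a')$, and assume it is positive. Lemma 13(a) gives
$$h(\beta')>a'>M_0\ge h(\beta_0).$$
By Lemma 13(b), $\beta'=\lambda\beta_0$ for some $\lambda<1$. Property 3 gives $M_0/\sqrt\delta<M(\beta')\le C_0\lambda^{-1/p}M_0$, so $\lambda^{1/p}\le C_0\sqrt\delta$. Hence
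$$q(a')\le\beta'M(\beta')\le C_0\lambda^{1-1/p}\beta_0M_0\le C_0^p\delta^{(p-1)/2}M_0/k.$$

Finally, $M_0\le2e\,nG(n)$ by Lemma 13(c). ∎

**Proof of Theorem 7.** If $\sigma=0$, every index equals the true mean, and only the forced pulls cause regret. Otherwise we rescale so that $\sigma=1$, which does not change the actions. Every noise variable then has $L^p$ norm at most $C_0$. A subscript $i$ refers to the noise sequence of arm $i$.

Fix an optimal arm, and let $D_t=D(n_t,t/K)$ be computed from its noise sequence. The sequence $D_t$ is nonincreasing. Whenever the index is used in round $t$, that arm has at least $n_t$ samples, so its index is at least $\mu^*-D_t$.

*Forced pulls.* Each arm receives at most $n_T$ forced pulls. They cost at most $n_T\sum_i\Delta_i$.

*Index pulls.* Let $\mathcal T_i$ be the set of rounds up to $T$ in which the index selects arm $i$. If it is nonempty, let $t_i$ be its last element and let $m=N_i(t_i-1)$. The first pull of each arm is forced, so $|\mathcal T_i|\le m$.

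With $L=T/K$, the choice in round $t_i$ implies $\Delta_i-D_{t_i}\le S_{i,m}/m+b_{i,m}(L)$. Since $D_t\ge D_{t_i}$ on $\mathcal T_i$,
$$\sum_{t\in\mathcal T_i}(\Delta_i-D_t)\le|S_{i,m}|+m\,b_{i,m}(L)\le|S_{i,m}|+(L/m)^{1/4}\sqrt{V_{i,m}}.$$
Treating $m\ge L$ and $m<L$ separately, the right side is at most
$$\Xi_i=\max_{k\le N_i(T)}|S_{i,k}|+\sqrt{V_{i,N_i(T)}}+\sum_{j\ge0:\,2^j\le L}(L/2^j)^{1/4}\sqrt{V_{i,2^{j+1}}}.$$

Let $\mathcal F_k$ be generated by the first $k$ rewards of arm $i$ and all rewards of the other arms. The event $\{N_i(T)\ge k+1\}$ belongs to $\mathcal F_k$, so $N_i(T)$ is a stopping time. Lemma 14 and $1/p\ge1/2$ give
$$\mathbb E\,\Xi_i\le C\big((\mathbb EN_i(T))^{1/p}+L^{1/p}\big).$$
By concavity, $\sum_i\mathbb E\,\Xi_i\le CKL^{1/p}$. The sets $\mathcal T_i$ are disjoint and $D_t\ge0$, so
$$R_T\le n_T\sum_i\Delta_i+\sum_{t=1}^T\mathbb ED_t+CK^{1-1/p}T^{1/p}. \tag{14}$$

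*The underestimates.* Apply Lemma 15 to each $D_t$, and Lemma 16 with $n=n_T$. Since $\sum_{t\le T}(t/K)^{1/p-1}\le pK^{1-1/p}T^{1/p}$,
$$\sum_{t=1}^T\mathbb ED_t\le\frac1{1-\delta}\Big(H_T+\eta(\delta)\sum_{t=1}^T\frac{n_TG(n_T)}{n_t}\Big)+\sum_{t=1}^T\frac C{n_t^2}+CK^{1-1/p}T^{1/p}.$$
Choosing $\delta$ small in terms of $\varepsilon$ and the norm proves (8).

For a constant schedule, $H_T=TG(n)$, and Lemma 13(c) gives $n^{-2}\le CG(n)/n$. Applying (8) with $\varepsilon/2$ proves (9). ∎

**Proof of Corollary 8.** Here $p=2$, and $G(B)=\Theta(\sqrt{\log B}/B)$ over integers $B\ge2$. For $B\le T/(8K)$, Theorem 6 and (9) therefore match up to constants.

Under the additional assumptions, $KB=o(T)$ and $\sqrt{KT}=o(TG(B))$. Since $\varepsilon$ is arbitrary, (7) and (9) give $A^\star(B)\sim TG(B)$. ∎

## D Proofs for the Price of $\sigma$-adaptivity

**Proof of Theorem 9.** In the notation of Lemma 13(d), the three cases have $(c_M,\rho,\theta)$ equal to $(\sqrt2,1,\frac12)$, $(1,1,1)$ and $(1,1-\frac1r,0)$. Let $L'=T/(K-1)$, which lies in $[T/K,2T/K]$, and set
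$$x^\star=\Big[c_M\Big(\frac\rho e\Big)^\rho L'\Big(\frac{\log L'}{1+\rho}\Big)^\theta\Big]^{1/(1+\rho)}.$$
The claimed rates are asymptotic to $(K-1)x^\star$. By Lemma 13(d), for each fixed $\lambda>0$,
$$TG(\lambda x^\star)\sim\lambda^{-\rho}(K-1)x^\star. \tag{15}$$

Moreover, $x^\star=o(T/K)$ and $(T/K)^{1/p}=o(x^\star)$. In the first two cases, the latter holds because $\theta>0$. In the third, it holds because $r/(2r-1)>\max\{1/2,1/r\}$. All these limits are uniform in $K$.

For the upper bound, use (9) with $n=\lceil x^\star\rceil$. Since $\varepsilon$ is arbitrary, the rate is at most $(1+o(1))(K-1)x^\star$.

For the lower bound, fix $\lambda<1$. A rate of at most $\lambda(K-1)x^\star$ is a weak guarantee with $A=\lambda(K-1)x^\star$ and $B=\lambda x^\star$. Then (7) and (15) give $\lambda\ge(1-o(1))\lambda^{-\rho}$. This is false once $T/K$ is large. ∎

**Means in $[0,1]$.** Suppose that $R_T\le\Phi\cdot(1+\sigma)$ on all sub-Gaussian instances with means in $[0,1]$, where $\Phi=c\sqrt{(K-1)T}\log^{1/4}(T/K)$ for a constant $c>0$.

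On the noiseless instance with means $(\frac12,0,\dots,0)$, some arm $j\ge2$ has $\mathbb EN_j(T)\le x$, where $x=2\Phi/(K-1)$. Use (11) with $\beta=1/x$ and $\Gamma=1/g$, so that the modified arm has mean $1$. This gives
$$\tfrac12\big[T(1-1/x)^x-x\big]\le\Phi\,\big(1+x/M(1/x)\big).$$
As $T/K\to\infty$, the left side is asymptotic to $T/(2e)$ and the right side to $2c^2T$. Hence $c\ge1/(2\sqrt e)$, which is half the constant in (3). ∎

**Proof of Corollary 10.** The condition $|\xi|\le C\|\xi\|$ is equivalent to $h\le C$. In one direction, apply it to $M(\beta)(\zeta_\beta-\beta)$. In the other, take $\|\xi\|\le1$ and apply Lemma 13(a) to $\pm\xi$ and the events $\{\pm\xi>C\}$.

Suppose $h\le C$. Then $M$ is bounded above and below on $(0,1/2]$, so Property 3 holds with $p=2$. Also $G(n)\le C/n$. Taking $n=\lceil\sqrt{T/K}\rceil$ in (9) gives the rate $\mathcal O(\sqrt{KT})$.

Suppose instead that $h$ is unbounded. Then $xG(x)\to\infty$ by Lemma 13(b) and (c). A rate of at most $c\sqrt{KT}$ is a weak guarantee with $A=c\sqrt{KT}$ and $B=A/(K-1)$. For large $T/K$, (7) gives $BG(B)\le2AB/T\le4c^2$. This is a contradiction, since $B\to\infty$. ∎

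**Proof of Theorem 11.** In both parts $\Phi_T\ge\Phi^\star(K,T)$ for large $T$, so $n^\star_T=o(T)$. Also $n_T^\star\to\infty$ and $\log n_T^\star\sim\log(T/\Phi_T)$.

(1) Fix $\lambda\in(0,1)$ and let $x=\lambda n_T^\star$. Suppose that some arm $j$ has $\mathbb EN_j(T)\le x$ for infinitely many $T$. For these $T$, Theorem 5 with $\beta=1/x$ gives
$$\Phi_T\ge\frac{M(1/x)}x\big[T(1-1/x)^x-x-\Phi_T\big]\sim\frac{T\sqrt{2\log x}}{ex}\sim\frac{\Phi_T}\lambda .$$
This is a contradiction. So every arm has $\liminf_T\mathbb EN_j(T)/n_T^\star\ge1$.

(2) Let $n=\lceil n_T^\star\rceil$. Then $TG(n)\sim\Phi_T$ and $\sqrt{KT}=o(\Phi_T)$.

The quantity $n_T^\star$ is decreasing in $\Phi_T$. At $\Phi_T=\Phi^\star$, Theorem 9 gives $(K-1)n_T^\star\sim\Phi^\star$. Hence $(K-1)n\le(1+o(1))\Phi_T$, and (9) gives the claimed rate.

Now fix an instance with smallest positive gap $\Delta$ and with $\sigma>0$; the other cases are immediate. The bonus of an arm with $m$ samples is at most $m^{-1/4}\max_{s\le m}|\xi_{i,s}|$. The index can therefore select a suboptimal arm only if, for some $i$ and some $m\ge n$,
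$$|S_{i,m}|\ge m\Delta/3\qquad\text{or}\qquad\max_{s\le m}|\xi_{i,s}|\ge m^{1/4}\Delta/3 .$$
With $c=\Delta^2/(18\sigma^2)$, this event has probability at most
$$K\sum_{m\ge n}\big(2e^{-cm}+2me^{-c\sqrt m}\big).$$
This is $o(1/T)$, because $n\ge T^a$ for large $T$. Thus $R_T\le n\sum_i\Delta_i+o(1)$. ∎

**Proof of Theorem 12.** For a constant $c>0$, let
$$x_t=c\sqrt{t/(K-1)}\,\log^{1/4}(et),\qquad P_T=\frac{T\sqrt{\log T}}{x_T}.$$
Then $(K-1)x_T\sim c^2P_T$ and $\sum_{t\le T}1/x_t\sim2T/x_T$.

*Lower bound.* Suppose that $\Phi^\pi(K,t)\le(K-1)x_t$ for all $t\ge t_0$. On $\underline\nu^0$, the average of $\mathbb EN_j(t)$ over $j\ge2$ is then at most $x_t$ for these $t$. Average (6) over $j\ge2$ and use the convexity of $x\mapsto(1-\beta)^x$:
$$(K-1)x_T\ge\beta M(\beta)\Big[\sum_{t=t_0}^T(1-\beta)^{x_t}-Kx_T\Big].$$
Take $\beta=y/x_T$, where $y$ attains $\kappa$. Then $M(\beta)\sim\sqrt{\log T}$. Since $x_{\lceil sT\rceil}/x_T\to\sqrt s$, bounded convergence shows that the bracket is asymptotic to $T\int_0^1e^{-y\sqrt s}ds$. The right side is thus asymptotic to $\kappa P_T$, and so $c^2\ge\kappa$.

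*Upper bound.* Take $c=\sqrt\kappa$ and $n_t=\lceil x_t\rceil$. We claim that $H_T\le(\kappa+o(1))P_T$. Fix $\eta\in(0,1)$ and let $\beta_1=1/(x_T\log T)$, so that $M(\beta_1)\sim\sqrt{\log T}$.

For $\beta\le\beta_1$, Property 3 bounds the expression defining $H_T$ by $C_0T\beta_1M(\beta_1)=o(P_T)$.

For $\beta>\beta_1$, the rounds $t\le\eta T$ contribute at most
$$\sum_{t\le\eta T}G(n_t)\le C\sqrt{\log T}\sum_{t\le\eta T}\frac1{x_t}\le(C'\sqrt\eta+o(1))\,P_T,$$
where $C'$ does not depend on $\eta$. For the later rounds, there is $x'\sim x_T$ such that $n_t-1\ge x'\sqrt{t/T}$ for all $\eta T<t\le T$. By Lemma 13(b), these rounds contribute at most
$$h(\beta_1)\,\beta\sum_{t=1}^Te^{-\beta x'\sqrt{t/T}}\le h(\beta_1)\,\beta T\int_0^1e^{-\beta x'\sqrt s}ds\le h(\beta_1)\frac{\kappa T}{x'}\sim\kappa P_T .$$
Letting $\eta\to0$ proves the claim.

The other terms of (8) satisfy
$$n_TG(n_T)\sum_{t\le T}\frac1{n_t}=\mathcal O(P_T),\qquad\sum_{t\le T}\frac1{n_t^2}=\mathcal O(\log T),\qquad\sqrt{KT}=o(P_T).$$
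Since $\varepsilon$ is arbitrary, the rate of `ST-UCB` is at most
$$\max\big\{(\kappa+o(1))P_T,\ (K-1)n_T\big\}\sim\sqrt\kappa\,\sqrt{(K-1)T}\,\log^{1/4}T.$$
This matches the lower bound. ∎
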